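\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Lower Bounds for Threshold Decoding of\\ Banach-Tarski Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maher's Banach-Tarski embedding stores a tree with $l$ nodes as a vector in $\R^d$, and his decoder reads it back by thresholding inner products. His experiments suggest that $d$ can be linear in $l$. We prove that with $k\ge2$ attributes and large $l$, no choice of vectors and matrices achieves this for that decoder. Decoding all trees requires $d=\Omega(l^2\log k)$, and we show that Maher's random construction attains this order when the number of tokens is polynomial in $k$. Decoding each fixed tree with failure probability $\delta\le1/2$ requires $d=\Omega(l\min\{\log(l/\delta),\,l\log k\})$. Both lower bounds hold for every encoding that adds one vector per node and is read by one linear threshold test per node. For $k\le l$ they are optimal in that class, up to constant factors.
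\end{abstract}

\section{Introduction}
A transformer keeps its state in vectors of fixed length, and the simplest way for a layer to use this state is to compare an inner product with a threshold. Maher \cite{Maher} gave an explicit model of how recursive data can be stored in this form. His Banach-Tarski (BT) embedding assigns a unit vector to each token and an orthogonal matrix to each attribute, and encodes a tree as a sum with one term per node. His decoder, called Algorithm 1, walks down from the root and thresholds inner products at each node that it reaches.

With random vectors and matrices, Maher observed reliable decoding of $l$ nodes at $d\approx125\,l$. He sketched an argument for a bound of order $l\log l$ with one attribute, and suggested that other random constructions might be more efficient. We consider two questions:
\begin{enumerate}
\item Can better vectors and matrices make Algorithm 1 work in dimension $O(l)$?
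\item What dimension is needed if a single embedding must work for every tree, including trees chosen after the embedding is fixed?
\end{enumerate}

For lists, a cyclic shift decodes everything in linear dimension. We show that a second attribute changes the answer. With $k\ge2$ attributes and large $l$, an embedding for which Algorithm 1 decodes all trees with at most $l$ nodes has dimension $\Omega(l^2\log k)$ (Theorem \ref{all}). Conversely, with $\#T$ tokens, Maher's random embedding does this with high probability in dimension $O(l^2\log(k\,\#T))$ (Theorem \ref{haar}). When $\#T\le k^{O(1)}$, no design or training can therefore improve on his construction by more than a constant factor for this task.

The main technical result is that linear dimension is impossible even if the tree is fixed first. If $k\ge 2$ and $d=o(l\log l)$, then for every distribution of embeddings there is a tree that Algorithm 1 decodes with probability $o(1)$ (Theorem \ref{single}). Counting trees cannot give this bound, since a tree over a fixed schema carries only $O(l)$ bits. Theorem \ref{law} gives a lower bound for each failure probability $\delta\le1/2$.

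The lower bounds allow an arbitrary vector, probe and threshold at every node. We call such an arrangement a \emph{threshold scheme}. For $k\ge2$ and large $l$, and up to constant factors, the results are:

\begin{center}\small
\begin{tabular}{|l|l|l|}
\hline
Goal & Necessary & Sufficient\\
\hline
All trees & $l^2\log k$ & $l^2\log(k\,\#T)$, by a BT embedding\\
Each tree, $\delta\le\frac12$ & $l\min\{\log(l/\delta),\,l\log k\}$ & the same if $k\le l$, by a threshold scheme\\
\hline
\end{tabular}
\end{center}

We do not show that BT embeddings themselves attain the second row for all $\delta$. We also make no claim about unrestricted decoders.

\subsection{Related Work}
The closest result is in ``How Many Features Can a Language Model Store Under the Linear Representation Hypothesis?'' by Garg, Kleinberg and Peng \cite{GKP}. They show that linear readout of any $n$ out of $N\gtrsim n^3$ features needs dimension $\Omega(n^2\log(N/n)/\log n)$, that $O(n^2\log N)$ suffices, and that the lower bound extends to thresholds. In a tree, a node can be present only if its ancestors are. Applying their results to binary trees, with the nodes at depth $\Theta(\log l)$ as features for the lower bound and all possible nodes for the upper bound, leaves the range from $l^2/\log^2l$ to $l^3$. We close this gap. Like them, we use the rank inequality of Welch \cite{Welch} and Alon \cite{Alon}.

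Binding by random matrices was studied by Gallant and Okaywe \cite{GO}. For a fixed set of features with independent random vectors, threshold decoding succeeds in dimension $O(n\log N)$; see Thomas, Dasgupta and Rosing \cite{TDR} and Vompa \cite{Vompa}. The vectors in a BT embedding are dependent, so Theorem \ref{haar} needs a different argument.

In ``Model-Based Compressive Sensing'' \cite{BCDH}, Baraniuk et al. show that tree structure removes the logarithm from the number of measurements when the decoder is nonlinear. Indyk and Razenshteyn \cite{IR} show that most of this saving is lost for $\ell_1$ near-isometries. Li et al. \cite{Li} note that with a nonlinear encoder, threshold readout needs only dimension linear in the sparsity. So restrictions on both the encoder and the decoder are needed in our lower bounds.

Lemma \ref{iso} is a block version of a standard normalization, due in different forms to Kent and Tyler \cite{KT} and Forster \cite{Forster}. Lemma \ref{walk} is a variant of Sudakov minoration \cite{LT}, proved with a softmax potential like that in \cite{Chatterjee}. Lemma \ref{trace} uses Schwinger-Dyson equations, following Hastings \cite{Hastings}.

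\section{Threshold Schemes}
\subsection{Definitions}
Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line. Logarithms are natural unless a base is shown.

A \emph{schema} consists of a finite set $T$ of tokens and a set $A$ of $k$ attributes. We identify a node with its path from the root, which is a word over $A$. A \emph{shape} is a finite nonempty set of words closed under taking prefixes. A \emph{tree} is a shape with a token at each node. A word is \emph{visited} in a shape if it is the root or a child of a node of the shape.

A shape with $n$ nodes is determined by which of its $kn$ child slots are filled, in breadth first order. There are thus at most $\binom{kn}{n-1}\le(ek)^n$ of them, and at most $(2ek)^l$ shapes with $\le l$ nodes.

A \emph{threshold scheme} of dimension $d$ assigns to each word $x$ two vectors $u_x,r_x\in\R^d$ and a number $\theta_x$. It encodes a shape $\tau$ as $v(\tau)=\sum_{x\in\tau}u_x$. It \emph{decodes} $\tau$ if, for every visited word $y$,
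$$\ip{r_y}{v(\tau)}>\theta_y\iff y\in\tau .$$
We assume no bound on norms, margins or precision. A \emph{random scheme} is any probability distribution on schemes of a given dimension.

\subsection{Examples}\label{examples}
\subsubsection*{BT Embeddings}
A BT embedding is given by unit vectors $e_t$ for $t\in T$ and matrices $M_a\in O_d$ for $a\in A$. Write $M_x=M_{a_1}\cdots M_{a_n}$ for $x=a_1\cdots a_n$. Then
$$BT(\tau)=\sum_{x\in\tau}M_x\,e_{\mathrm{label}(x)}.$$
At a word $y$, Algorithm 1 computes the score $\ip{M_ye_t}{BT(\tau)}$ of each token $t$. If some score exceeds $1/2$, it outputs a token with the largest score and continues to the children of $y$. Otherwise it declares $y$ absent.

Fix a token $t$ and put $u_x=r_x=M_xe_t$ and $\theta_x=1/2$. If Algorithm 1 recovers a tree labeled $t$ everywhere, this scheme decodes its shape. Lower bounds for threshold schemes therefore apply to Algorithm 1 with any BT embedding.

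\subsubsection*{Lists}
If $k=1$, let $M_a$ shift the first factor of $\R^{l+1}\otimes\R^T$ cyclically. We can choose the $e_t$ so that the vectors $M_a^je_t$, $0\le j\le l$, are orthonormal. Algorithm 1 then recovers all lists with $\le l$ nodes in dimension $(l+1)\#T$.

\subsubsection*{Independent Vectors}
Let the vectors $u_x=r_x$ be independent and uniform in $\{\pm d^{-1/2}\}^d$, with $\theta_x=1/2$. By Hoeffding's inequality, each test on a shape with $\le l$ nodes fails with probability at most $e^{-d/(8l)}$. There are at most $kl+1$ tests. Hence $d=O(l\log(kl/\delta))$ gives failure probability at most $\delta$ for each shape. For $k\ge2$, a union bound shows that some outcome with $d=O(l^2\log k)$ decodes all shapes with $\le l$ nodes.

\subsection{The Rank Inequality}
Let $G$ be a square real matrix with unit diagonal and rank at most $d$, and let $p$ be a positive integer. The entrywise power $H=(G_{yx}^p)$ has rank at most $\binom{d+p-1}{p}$, and every matrix satisfies $(\tr H)^2\le\mathrm{rank}(H)\|H\|_{HS}^2$. Averaging over all entries, we get \cite{Welch,Alon}
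\begin{equation}\label{rank}
\E_{y,x}\,G_{yx}^{2p}\ \ge\ \binom{d+p-1}{p}^{-1}\ \ge\ \Big(\frac{p}{e(d+p)}\Big)^p .
\end{equation}

\section{Decoding All Trees}
In this section $k\ge2$. Inequality \eqref{rank} says that probes respond to nodes other than their own. We look for small trees in which many of these responses add up.

\subsection{Collecting Large Values}
Let $s$ be a sufficiently large integer, and put
$$J=\lceil2\log_2s\rceil,\qquad h=2J,\qquad p=\lfloor\log_2k\rfloor .$$
Call a set $S\subset A^h$ \emph{cheap} if its elements have at most $s$ distinct prefixes, including the elements themselves. Suppose $f:A^h\to\R$ satisfies
\begin{equation}\label{cheap}
\sum_{w\in S}|f(w)|<1\quad\text{for every cheap }S .
\end{equation}
Singletons are cheap, so $|f|<1$.

Fix $1\le j\le J$ and let $n=\lfloor s/(2(j+3))\rfloor\ge s/(4(j+3))$. Suppose that $|f|\ge1/n$ on at least a fraction $k^{-j}$ of $A^h$. Let $i\ge0$ be minimal with $k^i\ge n$, so that $i+j\le h$. By averaging, some word of length $h-i-j$ has at least $k^i\ge n$ descendants in $A^h$ with $|f|\ge1/n$. Choose $n$ of them.

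These $n$ words have at most $h$ prefixes above that common ancestor. They have fewer than $2n$ in the first $i$ levels of its subtree, and at most $n$ in each of the other $j+1$ levels. The total is at most $h+(j+3)n\le s$, which contradicts \eqref{cheap}. Therefore, for uniform $w\in A^h$,
$$\Pr\big(|f(w)|\ge4(j+3)/s\big)<k^{-j}\le2^{-pj}\qquad(1\le j\le J).$$
Splitting the range of $|f|$ at these values gives
$$\E f^{2p}\le\sum_{j=1}^J\Big(2^{-(j-1)}\frac{16(j+3)^2}{s^2}\Big)^p+(2^{-J})^p .$$
A sum of $p$th powers of nonnegative numbers is at most the $p$th power of their sum. Since $\sum_{j\ge1}2^{-(j-1)}(j+3)^2=54$ and $2^{-J}\le s^{-2}$, we have proved:

\begin{lemma}\label{pack}
If $s$ exceeds an absolute constant and $f$ satisfies \eqref{cheap}, then $\E f^{2p}\le(865/s^2)^p$.
\end{lemma}

\subsection{A Family of Hard Trees}
Now assume also that $s\le l/8$, and let $b=2^\beta$ be the largest power of two not exceeding $l/(8s)$. Name two of the attributes $0$ and $1$. Let $X$ be the set of words $w\xi$ with $w\in A^h$ and $\xi\in\{0,1\}^\beta$.

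Choose a word $y\in X$, a cheap set $S$, signs $\sigma\in\{\pm1\}^S$, and one of the $b$ Walsh characters $\chi:\{0,1\}^\beta\to\{\pm1\}$. Let $\tau_\sigma$ be the shape consisting of:
\begin{enumerate}
\item all proper prefixes of $y$ and of the words $w\xi\in X$ with $w\in S$;
\item the words $w\xi\in X\setminus\{y\}$ with $w\in S$ and $\sigma_w\chi(\xi)=1$.
\end{enumerate}
Let $\mathcal F_s$ be the family of all shapes $\tau_\sigma$ and $\tau_\sigma\cup\{y\}$ obtained in this way. Each has at most $(h+\beta+1)+s+2bs\le l$ nodes.

Suppose a scheme decodes all of $\mathcal F_s$, and put $G_{yx}=\ip{r_y}{u_x}$ for $x,y\in X$. The test at $y$ rejects $\tau_\sigma$ and accepts $\tau_{-\sigma}\cup\{y\}$. Subtracting the two inequalities gives
$$\sum_{w\in S}\sigma_wf_{y,\chi}(w)<G_{yy},\qquad\text{where}\quad f_{y,\chi}(w)=\sum_{\xi:\,w\xi\ne y}\chi(\xi)\,G_{y,w\xi}.$$
Taking $S=\emptyset$ shows that $G_{yy}>0$, so we may rescale each test to make $G_{yy}=1$. As $\sigma$ is arbitrary, every $f_{y,\chi}$ then satisfies \eqref{cheap}.

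\subsubsection*{Quadratic Scaling}
First take $s=\lfloor l/8\rfloor$. Then $b=1$, and $f_{y,\chi}$ is row $y$ of $G$ with its diagonal entry set to zero. By Lemma \ref{pack},
\begin{equation}\label{moment}
\E_{y,x}\,G_{yx}^{2p}\le(865/s^2)^p+k^{-h}\le(866/s^2)^p .
\end{equation}
Comparison with \eqref{rank} gives $d+p\ge ps^2/(866e)$. This proves:

\begin{theorem}\label{all}
Let $k\ge2$ and let $l$ exceed an absolute constant. A threshold scheme that decodes all shapes with $\le l$ nodes has dimension $d\ge c\,l^2\log k$.
\end{theorem}

\subsubsection*{Subtracting Decoded Nodes}
One might try to improve Algorithm 1 by subtracting each node from the vector once it is decoded. Suppose that nodes are processed in a fixed order $\prec$, such as depth first order. The effect is to replace $G_{yx}$ by zero for $x\prec y$. The proof of \eqref{moment} did not use the rank, so it applies to this triangular matrix. For a BT embedding $G$ is symmetric with unit diagonal, so \eqref{moment} holds for $G$ itself with an extra factor of $2$. The modified algorithm therefore also needs $d\ge c\,l^2\log k$ to recover all trees.

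\subsubsection*{Smaller Families}
Next take $k=2$, so that $p=1$, and leave $s$ free. Parseval's identity gives $\E_\chi f_{y,\chi}(w)^2=\sum_{\xi:\,w\xi\ne y}G_{y,w\xi}^2$. By \eqref{rank} and Lemma \ref{pack},
$$\frac1d\le\E_{y,x}\,G_{yx}^2\le\frac{865}{bs^2}+\frac1{2^hb}\le\frac{866}{bs^2},$$
and $bs>l/16$. There are $2^hb\le2^sb$ choices of $y$ and $b$ choices of $\chi$. There are at most $11^s$ cheap sets, by our count of shapes, and at most $2^s$ choices of $\sigma$. So $\#\mathcal F_s\le2b^2\,44^s$, and we get:

\begin{lemma}\label{family}
For $C\le s\le l/8$ there is a family of at most $l^2e^{4s}$ binary shapes, each with $\le l$ nodes, such that every threshold scheme that decodes all of them has $d\ge c\,ls$.
\end{lemma}

\section{Decoding a Single Tree}
Lemma \ref{family} applies to random schemes whose failure probability is polynomially small. For constant failure probability we must also rule out that all the tests fail together on one rare event. We first prepare three tools.

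\subsection{Random Sums}
\subsubsection*{Anticoncentration}
We use Kleitman's form of the Littlewood-Offord theorem \cite{Kleitman}, \cite[Chapter 4]{Bollobas}. Take $K$ vectors of norm at least $1$ in a normed space, and a set in which all distances are less than $1$. Then a uniformly random subset sum lies in this set with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}\le(K+1)^{-1/2}$.

If $K$ is a binomial random variable, then $\E(K+1)^{-1}\le1/\E K$, and so
\begin{equation}\label{LO}
\E(K+1)^{-1/2}\le(\E K)^{-1/2}.
\end{equation}

\subsubsection*{Isotropic Position}
Suppose a finite family of vectors $u_x\in\R^d$ is divided into blocks of $b$ vectors, and let $B$ be a uniformly random block. Write $B\subset W$ if all its vectors lie in the subspace $W$, and put $S_B=b^{-1}\sum_{x\in B}u_xu_x^T$.

Among the subspaces that minimize
$$\phi(W)=\Pr(B\not\subset W)+\frac{\dim W}{8d},$$
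let $W$ have the smallest dimension. Then $\phi(W)\le\phi(\R^d)=1/8$. Also, if $W'$ has codimension $j\ge1$ in $W$, then
\begin{equation}\label{strict}
\Pr(B\subset W,\ B\not\subset W')>j/(8d).
\end{equation}
For positive definite operators $\Lambda$ on $W$, let
$$\Psi(\Lambda)=\E\big[\mathbf 1_{B\subset W}\log(1+\tr\Lambda S_B)\big]-\frac1{8d}\log\det\Lambda .$$

We claim that $\Psi$ attains its minimum. Consider a sequence of operators that leaves every compact subset of the positive definite cone, with eigenvalues $e^{t_1}\ge e^{t_2}\ge\cdots$. Pass to a subsequence along which the orthonormal eigenbases converge, say to $(a_j)$. For $B\subset W$, let $i(B)$ be the first index $i$ with $\ip{a_i}{S_Ba_i}>0$, if there is one. Such a block contributes at least $t_{i(B)}^+-O(1)$ inside the expectation, where $t^\pm$ denote positive and negative parts. By \eqref{strict} there is $\eta>0$ with $\Pr(i(B)\le j)\ge j/(8d)+\eta$ for $1\le j\le\dim W$. Summation by parts now gives
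$$\Psi\ \ge\ \eta\,t_1^++\frac1{8d}\sum_jt_j^--O(1)\ \longrightarrow\ \infty ,$$
which proves the claim.

Use a minimizer as the inner product on $W$, and work in orthonormal coordinates for it. Put $\widetilde S_B=S_B/(1+\tr S_B)$ if $B\subset W$, and $\widetilde S_B=0$ otherwise. The vanishing of the derivative of $\Psi$ says that $\E\widetilde S_B=I_W/(8d)$. Taking traces and using Markov's inequality,
$$\Pr(B\not\subset W)+\Pr(B\subset W,\ \tr S_B>1)\le2\phi(W)\le1/4 .$$
In each remaining block, at least $3/4$ of the vectors have norm at most $2$. We conclude:

\begin{lemma}\label{iso}
There are a subspace $W$ and an inner product on it such that $\E\widetilde S_B=I_W/(8d)$, and at least half of the $u_x$ lie in $W$ and have norm at most $2$.
\end{lemma}

\subsubsection*{Random Walks in a Cube}
Let $\zeta_1,\dots,\zeta_m$ be independent copies of a symmetric random vector $\zeta\in\R^n$, $n\ge2$, and suppose that
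\begin{equation}\label{confined}
\Pr(\|\zeta_1+\dots+\zeta_m\|_\infty>1)\le1/4 .
\end{equation}
For a probability vector $\nu$, write $\Var_\nu(\zeta)=\sum_j\nu_j\zeta(j)^2-(\sum_j\nu_j\zeta(j))^2$. Put
$$\lambda=\tfrac14\log n,\qquad\gamma=\inf_\nu\ \E\min\{1,\lambda^2\Var_\nu(\zeta)\},$$
where the infimum is over $\nu$ with $0<\nu_j\le n^{-1/2}$ for all $j$.

By L\'evy's maximal inequality, all partial sums stay in $[-1,1]^n$ with probability at least $1/2$. On this event no step has norm above $2$, so $\Pr(\|\zeta\|_\infty>2)\le1/m$. Replace such steps by zero, and stop the walk when it leaves the cube or has made $m$ steps. The new walk has symmetric steps, makes at least $m/2$ steps on average, and ends in $[-3,3]^n$.

Let $F(x)=\log\sum_je^{\lambda x_j}$. For $x\in[-1,1]^n$, the probability vector with $\nu_j\propto e^{\lambda x_j}$ satisfies $\nu_j\le e^{2\lambda}/n=n^{-1/2}$, and
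\begin{align*}
F(x+\zeta)+F(x-\zeta)-2F(x)&=\log\sum_{i,j}\nu_i\nu_j\cosh\big(\lambda(\zeta(i)-\zeta(j))\big)\\
&\ge\log\big(1+\lambda^2\Var_\nu(\zeta)\big).
\end{align*}
Since $\log(1+t)\ge\frac23\min\{1,t\}$ for $t\ge0$, each step raises $F$ by at least $(\gamma-1/m)/3$ in conditional expectation. The total increase of $F$ is at most $3\lambda$. So either $\gamma\le1/m$, or $(m/2)(\gamma-1/m)/3\le3\lambda$. In both cases:

\begin{lemma}\label{walk}
If \eqref{confined} holds, then $m\gamma\le18\lambda+1$.
\end{lemma}

\subsection{Random Trees}
Fix $\alpha\in(0,1]$, and suppose a random scheme decodes each binary shape with $\le l$ nodes with probability at least $\alpha$. We take $l$ large in terms of $\alpha$, and reset the parameters as follows:
$$h=\lceil3\log_2l\rceil,\quad b=2^\beta\in[h,2h),\quad N=\lfloor l^{1/8}\rfloor,\quad s=\lceil16/\alpha^4\rceil,\quad m=\Big\lfloor\frac l{8sb}\Big\rfloor .$$
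Divide $X=\{0,1\}^{h+\beta}$ into blocks of $b$ words according to the first $h$ letters. Draw the following uniformly and independently:
\begin{enumerate}
\item blocks $B_1,\dots,B_{sm}$, and a sign $\epsilon_{i,x}$ for each $x\in B_i$;
\item test words $y_1,\dots,y_N\in X$, and a vector $\omega\in\{0,1\}^N$.
\end{enumerate}
Let $\tau_\omega$ contain all proper prefixes of the test words and of the words in the $B_i$. Add each $x\in B_i$ with $\epsilon_{i,x}=1$, and each $y_j$ with $\omega_j=1$. This shape has at most $3bsm+N(h+\beta+1)\le l$ nodes.

With probability at least $1-1/l$, the $B_i$ and the blocks containing the $y_j$ are all distinct. In that case
$$v(\tau_\omega)=v_0+\frac z2+\sum_j\omega_ju_{y_j},\qquad z=\sum_{i=1}^{sm}z_i,\qquad z_i=\sum_{x\in B_i}\epsilon_{i,x}u_x,$$
where $v_0$ depends only on the blocks and the test words.

\subsubsection*{Fixing the Tests}
By averaging, fix one scheme for which, with probability at least $\alpha-1/l$, the blocks are distinct and $\tau_\omega$ is decoded. Let $\omega'$ be an independent copy of $\omega$. Let $\mathcal E$ be the event that the blocks are distinct and both $\tau_\omega$ and $\tau_{\omega'}$ are decoded. By Cauchy-Schwarz, $\Pr(\mathcal E)\ge(\alpha-1/l)^2$.

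Apply Lemma \ref{iso} to $(u_x)_{x\in X}$. Let $Y$ be the set of $j$ such that $\omega_j\ne\omega'_j$ and $u_{y_j}$ is a vector of $W$ of norm at most $2$. For $y\in X$, let $\rho_y$ be the least $\rho\ge0$ such that $\Pr_{x\in X}(|\ip{r_y}{u_x}|>\rho)\le N^{-3}$. With probability $1-o(1)$,
\begin{equation}\label{tests}
n:=\#Y\ge N/5\qquad\text{and}\qquad|\ip{r_{y_j}}{u_{y_i}}|\le\rho_{y_j}\ \text{ for all }i\ne j .
\end{equation}
We can therefore fix the test words, $\omega$ and $\omega'$ so that \eqref{tests} holds and $\Pr(\mathcal E)\ge\alpha^2/2$. From now on only the blocks $B_i$ and their signs are random, and they keep their original distribution.

For $j\in Y$, the two trees give scores at $y_j$ that differ by the fixed amount
$$L_j=\Big|\sum_{i=1}^N(\omega_i-\omega'_i)\ip{r_{y_j}}{u_{y_i}}\Big| .$$
On $\mathcal E$ exactly one of the two scores exceeds $\theta_{y_j}$. Hence $L_j>0$, and on $\mathcal E$ the smaller score lies in $(\theta_{y_j}-L_j,\theta_{y_j}]$. Define $R:\R^d\to\R^Y$ by $(Ru)_j=\ip{r_{y_j}}u/L_j$. We have shown that
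\begin{equation}\label{cube}
\text{on $\mathcal E$, the point $Rz/2$ lies in a half-open unit cube determined by the $B_i$.}
\end{equation}

\subsubsection*{Diagonal Dominance}
We claim that $L_j\ge4N\rho_{y_j}$ for $j\in Y$. Suppose not, so that $\rho=\rho_{y_j}>0$. Let $K$ count the indices $i$ for which $B_i$ contains a word $x$ with $|\ip{r_{y_j}}{u_x}|\ge\rho$. By the minimality of $\rho$, this is a binomial variable with mean at least $m/N^3$. By \eqref{cube}, the event $\mathcal E$ confines $\ip{r_{y_j}}{z/2}$ to $4N$ half-open intervals of length $\rho$ determined by the $B_i$. Kleitman's theorem, applied conditionally on the $B_i$, and \eqref{LO} give
$$\Pr(\mathcal E)\le4N\sqrt{N^3/m}=o(1),$$
a contradiction.

Let $G$ be the $n\times n$ matrix with columns $Ru_{y_i}$, $i\in Y$. By the claim and \eqref{tests}, its off-diagonal entries are at most $1/(4N)$ in absolute value. By the definition of $L_j$, its diagonal entries are then at least $3/4$ in absolute value. So $\|Ga\|_1\ge\|a\|_1/2$ for all $a$. Since $\|u_{y_i}\|\le2$ for $i\in Y$,
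\begin{equation}\label{preimage}
\text{each standard basis vector of $\R^Y$ equals $Ru$ for some $u\in W$ with $\|u\|\le4$.}
\end{equation}

\subsubsection*{Confinement}
Split $z_1,\dots,z_{sm}$ into $s$ groups of $m$, with sums $Z_1,\dots,Z_s$. Let $q=\Pr(\|RZ_1\|_\infty\ge1)$. Reversing all signs in group $i$ preserves the distribution and moves $Rz/2$ by $-RZ_i$. Condition on everything except these $s$ reversals. The number of groups with $\|RZ_i\|_\infty\ge1$ is binomial with mean $sq$. So Kleitman's theorem, \eqref{LO} and \eqref{cube} give $\alpha^2/2\le(sq)^{-1/2}$, and hence $q\le1/4$. Thus \eqref{confined} holds for $\zeta_i=Rz_i$.

\subsubsection*{Variance}
It remains to bound $\gamma$ from below. Fix a probability vector $\nu$ with $0<\nu_j\le n^{-1/2}$. Let $Q$ be the positive semidefinite operator on $W$ with $\ip u{Qu}=\Var_\nu(Ru)$. Put $\kappa=\lambda^2b$ and $Q'=Q(I+\kappa Q)^{-1}$.

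Given $B_1=B\subset W$, the variable $V=\lambda^2\Var_\nu(\zeta_1)$ is the squared Euclidean norm of a sum of vectors with random signs. Its mean is $\kappa\tr QS_B$, and $\E V^2\le3(\E V)^2$. By the Paley-Zygmund inequality, $V\ge\E V/2$ with probability at least $1/12$. Also
$$\min\{1,\kappa\tr QS_B\}\ge\kappa\tr Q'\widetilde S_B,$$
because $Q'\preceq Q$, $\kappa Q'\preceq I$, $\widetilde S_B\preceq S_B$ and $\tr\widetilde S_B\le1$. Lemma \ref{iso} now gives
\begin{equation}\label{var}
\E\min\{1,\lambda^2\Var_\nu(\zeta_1)\}\ge\frac\kappa{24}\,\E\tr Q'\widetilde S_B=\frac{\kappa\tr Q'}{192\,d}.
\end{equation}

Restrict $R$ to $W$ and let $D=\mathrm{diag}(\nu)$. The $j$th diagonal entry of $(RR^T)^{-1}$ is the least squared norm of a preimage of the $j$th basis vector, which is at most $16$ by \eqref{preimage}. So $H=(D^{1/2}RR^TD^{1/2})^{-1}$ has $H_{jj}\le16/\nu_j$. The nonzero eigenvalues of $R^TDR$ are the eigenvalues of $H^{-1}$, and $R^TDR-Q$ has rank at most one. Eigenvalue interlacing and the convexity of $t\mapsto1/(t+\kappa)$ give
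$$\tr Q'\ \ge\ \tr(H+\kappa I)^{-1}-\frac1\kappa\ \ge\ \sum_j\frac{\nu_j}{16+\kappa\nu_j}-\frac1\kappa\ \ge\ \frac1{18}.$$
The last step holds for large $l$ because $\kappa$ has order $\log^3l$, so that $\kappa\nu_j\le1$ and $\kappa\to\infty$.

By \eqref{var}, $\gamma\ge c\lambda^2b/d$. Lemma \ref{walk} then gives $d\ge c\,mb\lambda$, where $mb\ge c\,\alpha^4l$ and $\lambda\ge c\log l$. We have proved:

\begin{theorem}\label{single}
Let $k\ge2$ and $0<\alpha\le1$, and let $l$ be sufficiently large in terms of $\alpha$. A random threshold scheme that decodes each shape with $\le l$ nodes with probability at least $\alpha$ has $d\ge c\,\alpha^4\,l\log l$.
\end{theorem}

\subsection{Scaling Law}
Suppose each shape with $\le l$ nodes is decoded with probability at least $1-\delta\ge1/2$, and put $L=\log(1/\delta)$. Any family of fewer than $e^L$ shapes is decoded in full by some outcome of the random scheme. There are three cases.
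\begin{enumerate}
\item If $L\le4\log l$, Theorem \ref{single} gives $d\ge c\,l\log l$.
\item If $4\log l<L\le10\,l$, take $s=\lfloor L/80\rfloor$. Then $l^2e^{4s}<e^L$, and Lemma \ref{family} gives $d\ge c\,lL$.
\item If $L>10\,l$, keep only $k'=\min\{k,\lfloor e^{L/(2l)}\rfloor\}$ attributes. There are at most $(2ek')^l<e^L$ shapes on them, and Theorem \ref{all} gives $d\ge c\,l^2\log k'$. This has order $l\min\{L,\,l\log k\}$.
\end{enumerate}
Together with the independent vectors of Section \ref{examples}, these cases give:

\begin{theorem}\label{law}
Let $k\ge2$ and $0<\delta\le1/2$, and let $l$ exceed an absolute constant. A random threshold scheme that decodes each shape with $\le l$ nodes with probability at least $1-\delta$ has
$$d\ge c\,l\,\min\{\log(l/\delta),\ l\log k\}.$$
If $k\le l$, some random threshold scheme attains this bound up to a constant factor.
\end{theorem}

\section{Random Matrices and Decoding}
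We now match Theorem \ref{all} with Maher's construction, in which the $e_t$ are uniform unit vectors and the $M_a$ are Haar distributed in $O_d$, all independent. We condition on the determinants of the $M_a$, and extend the notation $M_w$ to the free group on $A$.

We use two standard inequalities for $L^q$ norms with $q\ge2$. If $d\ge3$ and $F$ is a Lipschitz function of the matrices, with gradient taken in the Hilbert-Schmidt metric, then
\begin{equation}\label{LSI}
\|F-\E F\|_q\le C\sqrt{q/d}\;\big\||\nabla F|\big\|_q .
\end{equation}
This is the log-Sobolev inequality for products of copies of $SO_d$ \cite[Chapter 5]{Meckes}, in the moment form of Aida and Stroock \cite{AS}. If $g$ is a standard Gaussian vector and $H$ is a square matrix, the Hanson-Wright inequality \cite{RV} gives
\begin{equation}\label{HW}
\|\ip g{Hg}-\tr H\|_q\le C\big(\sqrt q\,\|H\|_{HS}+q\,\|H\|_{op}\big).
\end{equation}

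\subsubsection*{Traces of Words}
We show by induction on $n$ that $|\E\tr M_w|\le3n$ for every reduced word $w$ of length $n\ge1$, provided $d\ge Cn^2$. We may assume that $w$ is cyclically reduced. Replacing a matrix by its inverse if necessary, we may also assume that $w$ begins with a letter $a\in A$.

For skew-symmetric $U$, replacing $M_a$ by $e^{\varepsilon U}M_a$ does not change $\E\tr(UM_w)$. Differentiate at $\varepsilon=0$, and sum over the matrices $U=E_{ij}-E_{ji}$ with $i<j$, where the $E_{ij}$ are matrix units. These satisfy $\sum_UUMU=M^T-(\tr M)I$, so
$$\sum\pm\,\E\big[\tr(M_{w'}^TM_{w''})-\tr M_{w'}\,\tr M_{w''}\big]=0 .$$
The sum has one splitting $w=w'w''$ just before each letter $a$, and one just after each letter $a^{-1}$.

The first letter contributes $(1-d)\E\tr M_w$. In every other term, $w'$ and $w''$ are nonempty reduced words shorter than $w$. Their traces are $n\sqrt d$-Lipschitz, so they have second moments at most $9n^2+Cn^2$, by induction and \eqref{LSI}. Thus
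$$(d-1)\,|\E\tr M_w|\le n(d+9n^2+Cn^2)\le3n(d-1).$$
This completes the induction:

\begin{lemma}\label{trace}
If $w$ is a reduced word of length $n\ge1$ and $d\ge Cn^2$, then $|\E\tr M_w|\le3n$.
\end{lemma}

\subsubsection*{Sums over Subtrees}
Assume $d\ge Cl^2$ and $2\le q\le d/l$. Let $\mathcal T$ be a subtree of the Cayley graph of the free group that contains $1$ and has at most $l$ edges. For a set $S$ of at most $l$ vertices of $\mathcal T$, put $P_S=\sum_{w\in S}M_w$.

Any two vertices of $\mathcal T$ are within distance $l$, so Lemma \ref{trace} gives
$$\E\|P_S\|_{HS}^2\le d\,\#S+3l(\#S)^2\le2d\,\#S .$$
The function $\|P_S\|_{HS}$ is $(l\,\#S)$-Lipschitz, and $\sqrt{q/d}\;l\,\#S\le\sqrt{d\,\#S}$. By \eqref{LSI},
\begin{equation}\label{HS}
\big\|\,\|P_S\|_{HS}\big\|_q\le C\sqrt{d\,\#S}.
\end{equation}

For $\tr P_S$ the global Lipschitz constant is too large, so we group the terms of the derivative by edges of $\mathcal T$. When $M_a$ is replaced by $e^{\varepsilon U}M_a$, an edge $\{x,xa\}$ contributes $\pm\tr(UM_x^{-1}P_{S'}M_x)$ to the derivative. Here $S'$ is the part of $S$ that the edge separates from $1$. So $|\nabla\tr P_S|$ is at most a sum of $l$ terms of the form $\|P_{S'}\|_{HS}$. If $1\notin S$, then Lemma \ref{trace}, \eqref{LSI} and \eqref{HS} give
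\begin{equation}\label{tr}
\|\tr P_S\|_q\le3l^2+C\sqrt{q/d}\cdot l\sqrt{dl}=3l^2+C\sqrt{ql^3}.
\end{equation}

\subsubsection*{Scores}
Fix a tree $\tau$ with $\le l$ nodes, a visited word $y$ and a token $t$. Take $\mathcal T=y^{-1}(\tau\cup\{y\})$. For each token $t'$, let $P_{t'}$ be the sum of $M_{y^{-1}x}$ over the nodes $x$ labeled $t'$, omitting $x=y$ when $t'=t$. Then
$$\ip{M_ye_t}{BT(\tau)}=\mathbf 1[\,y\in\tau\text{ with label }t\,]+f,\qquad f=\sum_{t'}\ip{e_t}{P_{t'}e_{t'}}.$$

Write $e_{t'}=g_{t'}/\|g_{t'}\|$ with independent standard Gaussian vectors $g_{t'}$. Let $\mu=(\E\|g_t\|)^2\ge d/2$ and $P_t^\circ=P_t-(\tr P_t/d)I$. Given the matrices, $f-\tr P_t/d$ is obtained by averaging the Gaussian quadratic form
$$\frac1d\ip{g_t}{P_t^\circ g_t}+\frac1\mu\sum_{t'\ne t}\ip{g_t}{P_{t'}g_{t'}}$$
over the lengths $\|g_{t'}\|$. The matrix of this form has trace zero, operator norm at most $2l/d$, and Hilbert-Schmidt norm at most $(2/d)(\sum_{t'}\|P_{t'}\|_{HS}^2)^{1/2}$. Apply Jensen's inequality and \eqref{HW}, and then average over the matrices using \eqref{HS} and \eqref{tr}. Since $l^2\le d$ and $ql\le d$,
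$$\|f\|_q\le\frac{3l^2+C\sqrt{ql^3}+C\sqrt{qdl}+Cql}{d}\le\frac{3l^2}d+C\sqrt{\frac{ql}d}.$$

Take $q=cd/l$. For small $c$ and large $d/l^2$ the right side is at most $1/(2e)$, so Markov's inequality gives $\Pr(|f|\ge1/2)\le e^{-cd/l}$. Algorithm 1 recovers $\tau$ whenever $|f|<1/2$ for all $y$ and $t$. There are at most $(2ek\,\#T)^l(kl+1)\,\#T$ triples $(\tau,y,t)$, and a union bound yields:

\begin{theorem}\label{haar}
If $d\ge C\,l^2\log(2k\,\#T)$, then with probability at least $1-e^{-cd/l}$ over the random BT embedding, Algorithm 1 recovers all trees with $\le l$ nodes.
\end{theorem}

By Theorems \ref{all} and \ref{haar}, if $k\ge2$ and $\#T\le k^{O(1)}$, the least dimension in which some BT embedding lets Algorithm 1 recover all trees with $\le l$ nodes is $\Theta(l^2\log k)$ for large $l$.

\end{document}
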